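# An Independent Slope Beats the Terminal Value: Markovian Approximation of Fractional Brownian Motion as $H\to1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Type I fractional Brownian motion (fBM) tends to a random straight line as its Hurst index $H$ tends to one. Sums of $K$ Ornstein–Uhlenbeck processes (MA-fBM) fail to follow this limit, so Generative Fractional Interpolants add the terminal value of fBM (ε-MA-fBM). We determine the best mean-square error of both approximations on $[0,1]$, when they are driven by the Brownian motion underlying fBM, up to constants independent of $H$ and $K$. As $H\to1$, the relative error of MA-fBM approaches an explicit function of $K(1-H)$, given by elliptic integrals. In the same limit ε-MA-fBM has a plateau. Whatever its rates and weights, it retains a fraction $24/35-o(1)$ of the error of the bare straight line until $K$ reaches $\log^2(1-H)/(8\pi^2(1-H))$. We remove the plateau with an *independent* Gaussian slope. For $H\ge1/2$ the error becomes $O((1-H)e^{-c\sqrt K})$, uniformly in $H$. Up to the constant in the exponent, this is optimal near $H=1$ among all Gaussian Markov approximations and all couplings.

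## 1 Introduction

Generative Fractional Interpolants (GFI) (Anonymous, 2026) use fBM $B_H$ to connect diffusion models, at $H=1/2$, with the straight paths of flow matching, as $H\to1$. Training requires a Markovian approximation of the noise. The authors observe that MA-fBM (Daems et al., 2024) deteriorates as $H\to1$. They add the line $tB_H(1)$, optimize the weights in $L^2$, and obtain an error that vanishes in the limit.

However, the line $tB_H(1)$ alone already has squared error of order $1-H$. This is the scale on which fBM differs from a straight path. To capture the fractional part of the noise, an approximation must do much better than that. We ask how many Ornstein–Uhlenbeck (OU) processes this takes.

Put $\Phi(\lambda)=(1+\sqrt\lambda)\,e^{-2\pi\sqrt{2\lambda}}$. For the error criterion of GFI and optimally chosen rates, we prove the following orders. The constants are absolute, for all $H\in(0,1)$ and $K\ge1$.

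| Added to MA-fBM | Optimal squared error |
|---|---|
| nothing | $(2H-1)^2\,\Phi(KH(1-H))$ |
| terminal value | $\min\{1-H,\ (2H-1)^2\,\Phi(KH(1-H))\}$ |
| independent slope | $(1-H)(2H-1)^2\,\Phi(KH(2-H)/2)$ |

Our contributions are:

- We find the exact scaling limit of the optimal MA-fBM error as $H\to1$ (Theorem 2).
- We show that ε-MA-fBM never improves on the better of its two ingredients by more than a constant factor, and we locate the end of its plateau (Theorem 3).
- We construct an independent slope that is optimal among all random slopes up to a constant factor (Theorem 4). To halve the squared error of the straight line as $H\to1$, it needs a bounded number of OU processes, whereas ε-MA-fBM needs $(1+o(1))\log^2(1-H)/(8\pi^2(1-H))$.
- For $H\ge1/2$, we bound the error of every Gaussian Markov approximation from below, under every coupling (Theorem 5).

## 2 Related work

**Markovian approximations.** The representation of fBM by OU processes goes back to Carmona & Coutin (1998). Daems et al. (2024) derive the optimal weights for given rates, which Nobis et al. (2024) use for generative modeling. Bayer & Breneis (2023) prove root-exponential upper bounds for Type II fBM with $H<1/2$. Song (2026) proves two-sided bounds $e^{-\Theta(\sqrt K)}$ for discrete fractional noise with a fixed memory parameter, and a uniform upper bound near the short-memory boundary. These results do not treat $H\to1$ or the terminal value. Han (2026) and Knochenhauer (2026) relate fractional diffusion models to Brownian models with a different noise schedule.

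**Rational approximation.** For fixed $H$, our problem reduces to one of a classical kind (Newman, 1964; Ganelius, 1979; Andersson, 1980; 1988; Andersson & Bojanov, 1984; Levin & Saff, 1993). We claim no novelty for the order in $K$ at fixed $H$. Appendix B follows the strategy of these works, with the tapered nodes discussed by Trefethen et al. (2021), and makes it uniform as an exponent degenerates. The plateau depends on this uniformity.

**Optimal node configurations.** For the scaling limit we use the optimality conditions of Meier & Luenberger (1967), applied to Markov functions as in Baratchart et al. (2001). We combine them with a weighted form of the argument by which Cohn & Kumar (2007) show that regular polygons minimize energy on the circle. Equal spacing is also a classical theme in the quadrature of periodic analytic functions (Osipenko, 1995).

## 3 Preliminaries

We write $\|X\|^2=\int_0^1\mathbb E[X(t)^2]\,dt$. The letters $c,C$ denote positive absolute constants, and $x\asymp y$ means $cy\le x\le Cy$.

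**Fractional Brownian motion.** Let $B$ be a two-sided Brownian motion with $B(0)=0$, and let $\mathcal F_t$ be generated by its increments up to time $t$. Type I fBM (Mandelbrot & Van Ness, 1968) is
$$B_H(t)=\frac{V_H^{-1/2}}{\Gamma(H+\frac12)}\int_{\mathbb R}\Big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\Big)dB(s),$$
where $V_H^{-1}=\Gamma(2H+1)\sin\pi H\asymp H(1-H)$. Its covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$ gives the error of the straight line,
$$s_H:=\|B_H-tB_H(1)\|^2=\frac{(1-H)(2H+5)}{6(2H+1)(H+1)}.\tag{1}$$

**Definition 1 (Optimal errors)** *Let $Y_\gamma(t)=\int_{-\infty}^te^{-\gamma(t-s)}dB(s)$. The class $\mathcal M_K$ of MA-fBMs consists of the processes*
$$\hat B(t)=\omega_0B(t)+\sum_{j=1}^K\omega_j\big(Y_{\gamma_j}(t)-Y_{\gamma_j}(0)\big),\qquad \gamma_j>0,\ \omega_j\in\mathbb R.$$
*The optimal errors of MA-fBM and ε-MA-fBM are*
$$\mathcal E_K=\inf_{\hat B\in\mathcal M_K}\|B_H-\hat B\|^2,\qquad \mathcal E_K^\varepsilon=\inf_{\hat B\in\mathcal M_K,\ \omega\in\mathbb R}\|B_H-\hat B-\omega\,tB_H(1)\|^2 .$$

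Rates and weights may depend on $H$. Both classes contain the Brownian term, and $K$ counts only the OU processes.

## 4 The cost of the straight-line limit

We begin with MA-fBM, since its error governs that of ε-MA-fBM.

**Theorem 1 (Uniform error of MA-fBM)** *For all $H\in(0,1)$ and $K\ge0$,*
$$\mathcal E_K\asymp(2H-1)^2\,\Phi\big(KH(1-H)\big).$$

The proof is in Appendices A and B. Near $H=1$ the relevant parameter is therefore $K(1-H)$, and on this scale we can compute the error exactly. Let $\mathsf K(m)$ and $\mathsf E(m)$ be the complete elliptic integrals with parameter $m$. The function $D(m)=\mathsf E(m)-(1-m)\mathsf K(m)$ increases from $D(0)=0$ to $D(1)=1$.

**Theorem 2 (Scaling limit of MA-fBM)** *Define $\Psi:[0,\infty)\to(0,1]$ by*
$$\Psi(\lambda)=1-D(1-m),\qquad\text{where}\quad\lambda=\frac1{8\pi}\int_m^1\frac{\mathsf K(1-x)}{D(x)}\,dx,\quad m\in(0,1].\tag{2}$$
*Then*
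$$\lim_{H\to1}\ \sup_{K\ge0}\ \Big|\frac{\mathcal E_K}{\|B_H\|^2}-\Psi\big(K(1-H)\big)\Big|=0 .$$

The proof is in Appendix C. It shows that $\Psi(\lambda)\ge1-4\pi\lambda$. Thus, when $K=o(1/(1-H))$, no choice of rates captures a positive fraction of the variance. It also shows that the optimum is approached by piecewise geometric grids whose ratio varies with the scale.

We now add the terminal value. The part of $tB_H(1)$ that lies in the future of time $t$ has squared norm
$$r_H:=\big\|t\big(B_H(1)-\mathbb E[B_H(1)\mid\mathcal F_t]\big)\big\|^2=\frac{V_H^{-1}}{\Gamma(H+\frac12)^2\,H(2H+1)(2H+2)(2H+3)}\tag{3}$$
by the Itô isometry. We have $r_H\asymp s_H\asymp1-H$. As $H\to1$, $r_H\sim\frac2{15}(1-H)$ and $s_H\sim\frac7{36}(1-H)$, so $r_H/s_H\to24/35$.

**Theorem 3 (Plateau of ε-MA-fBM)** *For all $H\in(0,1)$ and $K\ge0$,*
$$\frac{r_H\,\mathcal E_K}{(\sqrt{s_H}+\sqrt{\mathcal E_K})^2}\le\mathcal E_K^\varepsilon\le\min\{s_H,\mathcal E_K\},\tag{4}$$
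*and hence $\mathcal E_K^\varepsilon\asymp\min\{1-H,\mathcal E_K\}$. Fix $\delta>0$ and put*
$$K_H=\frac{\log^2(1-H)}{8\pi^2(1-H)}.$$
*As $H\to1$, the following hold uniformly in $K$.*

*(i) If $K\le K_H$, then $\mathcal E^\varepsilon_K\ge(\frac{24}{35}-o(1))\,s_H$.*

*(ii) If $K\ge(1+\delta)K_H$, then $\mathcal E_K=o(s_H)$ and $\mathcal E_K^\varepsilon\ge(\frac{24}{35}-o(1))\,\mathcal E_K$.*

The proof is in Appendix D. Below the threshold, the OU processes asymptotically remove less than a third of the error of the line. Above it, the line removes less than a third of the error of the OU processes. For a sense of scale, $K_H\approx604$ at the value $H=0.999$ used to illustrate GFI.

## 5 Approximating fBM with an independent slope

The plateau arises because $B_H(1)$ contains future noise that adapted processes cannot cancel. A better slope uses only the part of the past that the OU processes miss.

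**Definition 2 (ξ-MA-fBM)** *Given distinct positive rates $\gamma_1,\dots,\gamma_K$, all different from $1$, let $\hat B\in\mathcal M_K$ have the weights that solve the linear system*
$$\frac{\omega_0}z+\sum_{j=1}^K\frac{\omega_j}{z+\gamma_j}=V_H^{-1/2}z^{-H-1/2},\qquad z\in\{1,\gamma_1,\dots,\gamma_K\}.\tag{5}$$
*The ξ-MA-fBM is $\hat B(t)+t\xi$, where $\xi=-\int_{-\infty}^0e^s\big(B_H(s)-\hat B(s)\big)ds$.*

The matrix in (5) is a Cauchy matrix, so the weights are unique. Let $\mathcal E_K^\xi$ be the infimum of the squared error of ξ-MA-fBM over at most $K$ rates. Let $\mathcal E_K^{\rm any}$ be the infimum of $\|B_H-\hat B-t\zeta\|^2$ over all $\hat B\in\mathcal M_K$ and all square-integrable $\zeta$, which may depend on the future.

**Theorem 4 (An independent slope is optimal)** *The slope $\xi$ is centered Gaussian, $\mathcal F_0$-measurable, and independent of $(B(t),Y_{\gamma_1}(t),\dots,Y_{\gamma_K}(t))_{t\ge0}$. For all $H\in(0,1)$ and $K\ge1$,*
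$$\mathcal E^\xi_K\asymp\mathcal E_K^{\rm any}\asymp(1-H)(2H-1)^2\,\Phi\big(KH(2-H)/2\big).$$

The proof is in Appendix E, which also gives the variance of $\xi$ and the choice of rates. To simulate ξ-MA-fBM one draws a single additional Gaussian variable. The pinned auxiliary process of GFI is not needed.

Independence also has a consequence for plain MA-fBM. Let $\mathbb W_2$ be the Wasserstein distance between laws on $L^2[0,1]$.

**Corollary 1 (Approximation in law)** *For all $H\in(0,1)$ and $K\ge1$,*
$$\inf_{\hat B\in\mathcal M_{K+1}}\mathbb W_2^2(B_H,\hat B)\le\mathcal E_K^\xi .$$

Thus the failure in Theorem 2 comes from fitting MA-fBM to the paths of fBM. With other weights, the same family approximates the law of fBM uniformly well as $H\to1$. The next result limits all further improvement.

**Theorem 5 (Lower bound for all Gaussian Markov approximations)** *Let $H\in[\frac12,1)$ and $n\ge1$. Let $Z$ be a measurable centered Gaussian Markov process in $\mathbb R^n$, coupled with $B_H$ in any way. Let $\tilde B(t)=\alpha(t)^\top Z(t)$ with $\alpha$ deterministic and measurable. Then*
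$$\|B_H-\tilde B\|^2\ge(1-H)(2H-1)^2e^{-C\sqrt n}.$$

The proof is in Appendix F. The state $(\hat B,Y_{\gamma_1},\dots,Y_{\gamma_K},\xi)$ of ξ-MA-fBM has dimension $K+2$, so Theorem 4 matches this bound up to absolute constants, including the one in the exponent.

**Forward processes.** Let $\mu\in C[0,1]$ and let $g\in C^1[0,1]$ be positive, as in the variance preserving schedule. Put $\phi(t)=\exp\int_0^t\mu$ and $q=g/\phi$. For a continuous driver $N$ with $N(0)=0$, the solution of $dX=\mu X\,dt+g\,dN$ is
$$X_N(t)=\phi(t)\Big(X_0+q(t)N(t)-\int_0^tq'(s)N(s)\,ds\Big).$$
The map $N\mapsto X_N-\phi X_0$ is a Volterra operator of the second kind, hence bounded and invertible on $L^2[0,1]$. So $\|X_{B_H}-X_N\|$ is comparable to $\|B_H-N\|$, with constants depending only on $\mu$ and $g$. The table in Section 1 therefore also gives the optimal convergence rates of the forward process for these schedules. Convergence of the forward process was left open by Anonymous (2026).

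## 6 Conclusion

The terminal value restores the straight-line limit of MA-fBM, but it does not resolve the fluctuations around that line until $K$ reaches about $K_H$. An independent slope resolves them to any fixed relative accuracy with a number of OU processes that stays bounded as $H\to1$.

**Limitations and future work.** Theorems 1–4 concern the pathwise criterion used by GFI, and Corollary 1 shows that this restriction matters. We determine neither the exact height of the plateau, which lies asymptotically between $\frac{24}{35}s_H$ and $s_H$, nor the best constant in Theorem 5. The statement about forward processes excludes the singular flow matching schedule. We ran no experiments and make no claim about sample quality.

# Appendix

## A Reduction to a quadrature problem

Let $\mathbb H$ be the real Hardy space of Laplace transforms of functions in $L^2(0,\infty)$, with norm $\|F\|_2^2=\frac1{2\pi}\int|F(iy)|^2dy$. We use two standard facts.

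- For $x>0$, $\langle F,(z+x)^{-1}\rangle=F(x)$.
- Let $P$ be a real polynomial of degree $n$ with zeros in the open left half-plane. Multiplication by the Blaschke product $\beta(z)=\pm P(-z)/P(z)$ is an isometry of $\mathbb H$, and $(\beta\mathbb H)^\perp=\{N/P:\deg N<n\}$.

For positive rates put $\beta_\gamma(z)=\prod_j\frac{z-\gamma_j}{z+\gamma_j}$. If the rates are distinct, $(\beta_\gamma\mathbb H)^\perp$ is spanned by the functions $(z+\gamma_j)^{-1}$.

For $a,b\in(0,2]$ and $x>0$ define
$$d\eta_{a,b}(x)=\frac{x^{a-1/2}\,dx}{(1+x)^{a+b}},\qquad f(z)=\int\frac{d\eta_{a,b}(x)}{x+z},\qquad w(u)=\frac{e^{au}}{(1+e^u)^{a+b}},\qquad k(u)=\frac1{2\cosh(u/2)}.$$
Under $x=e^u$ we have $d\eta_{a,b}=e^{u/2}w(u)\,du$ and $\sqrt{xx'}/(x+x')=k(u-u')$. Since $\int k=\pi$, we get $\|f\|_2^2=\int w\,(k*w)\le\pi\int w^2<\infty$. By Fubini's theorem, $\langle f,F\rangle=\int F\,d\eta_{a,b}$. Hence
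$$Q_{a,b}(\beta):=\operatorname{dist}^2\big(f,(\beta\mathbb H)^\perp\big)=\sup_{\|F\|_2\le1}\Big(\int\beta F\,d\eta_{a,b}\Big)^2=\Big\|\int\frac{\beta(x)\,d\eta_{a,b}(x)}{x+z}\Big\|_2^2 .\tag{6}$$
The last expression equals $\iint\beta(x)\beta(x')(x+x')^{-1}d\eta_{a,b}\,d\eta_{a,b}$, so it is continuous under pointwise convergence of $\beta$.

Let $Q_K(a,b)$ be the infimum of $Q_{a,b}(\beta_\gamma)$ over at most $K$ positive rates. By continuity the rates may be taken distinct. Adding a rate never increases $Q_{a,b}(\beta_\gamma)$. Finally, put $\kappa_H=V_H^{-1/2}\cos(\pi H)/\pi$, so that
$$\kappa_H^2\asymp H(1-H)(2H-1)^2.\tag{7}$$

**Lemma 1 (Projection formula)** *For $p\in\{1,2\}$ let*
$$F_p(z)=\frac{V_H^{-1/2}z^{p-H-1/2}}{(1+z)^p},\qquad\Theta_p(z)=\Big(\frac{z-1}{z+1}\Big)^p\beta_\gamma(z),\qquad S_p(z)=\int\frac{\beta_\gamma(x)\,d\eta_{p-H,H}(x)}{x+z}.$$
*The orthogonal projection of $F_p$ onto $\Theta_p\mathbb H$ is $\kappa_H\Theta_pS_p$. Its squared norm is $\kappa_H^2Q_{p-H,H}(\beta_\gamma)$.*

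*Proof.* The function $F_p/\Theta_p$ is meromorphic off $(-\infty,0]$, with poles only at $1$ and the $\gamma_j$. It vanishes at infinity and is $O(|z|^{-1/2})$ at zero. Since $1/\beta_\gamma(-x)=\beta_\gamma(x)$,
$$-\frac1\pi\operatorname{Im}\frac{F_p}{\Theta_p}(-x+i0)=\kappa_H\,\beta_\gamma(x)\frac{x^{p-H-1/2}}{(1+x)^p}.$$
Cauchy's formula on a keyhole contour gives $F_p/\Theta_p=\kappa_HS_p+r$, where $r$ is the sum of the principal parts. The product $\Theta_pr$ has denominator $(1+z)^p\prod(z+\gamma_j)$ and vanishes at infinity. So it lies in $(\Theta_p\mathbb H)^\perp$. The norm follows from (6). □

For real $h\in L^2(\mathbb R)$ with Fourier transform $F(iy)=\int h(s)e^{-iys}ds$, write $I(F)=\int h(-s)\,dB(s)$. Then $\mathbb E[I(F)^2]=\frac1{2\pi}\int|F(iy)|^2dy$. Transforming the kernels gives
$$Y_\gamma(0)=I\Big(\frac1{z+\gamma}\Big),\qquad B_H(t)=I\big((e^{zt}-1)V_H^{-1/2}z^{-H-1/2}\big),\qquad\hat B(t)=I\big((e^{zt}-1)R\big),$$
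where $R(z)$ is the left side of (5). Therefore
$$B_H(t)-\hat B(t)=I\Big((e^{zt}-1)\frac{1+z}z\,\Delta\Big),\qquad\Delta:=F_1-\frac{zR}{1+z}\in\mathbb H .\tag{8}$$
For distinct rates, $zR/(1+z)$ ranges over all of $(\Theta_1\mathbb H)^\perp$ as the weights vary. Moreover,
$$W(y):=\int_0^1|e^{iyt}-1|^2dt=2\Big(1-\frac{\sin y}y\Big)\asymp\frac{y^2}{1+y^2}.$$
Thus $\|B_H-\hat B\|\asymp\|\Delta\|_2$, and Lemma 1 yields
$$\mathcal E_K\asymp\inf_{\hat B\in\mathcal M_K}\|\Delta\|_2^2=\kappa_H^2\,Q_K(1-H,H).\tag{9}$$

## B Uniform bounds for the quadrature problem

**Proposition 1 (Uniform quadrature error)** *Let $a,b\in(0,2]$ and $\nu=ab/(a+b)$. For all $K\ge0$, $Q_K(a,b)\asymp\nu^{-1}\Phi(K\nu)$.*

Together with (7) and (9), this proves Theorem 1.

*Proof.* Write $\eta=\eta_{a,b}$, $L=\pi\sqrt{2K\nu}$ and $v(u)=\max\{-au,bu\}$. Then
$$\nu\le1,\qquad\tfrac1{16}e^{-v}\le w\le e^{-v},\qquad\Phi(K\nu)\asymp(1+L)e^{-2L}.$$
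Let $G(u)=2\log\coth(|u|/2)$. This function is convex and decreasing on $(0,\infty)$, and $\int_{\mathbb R}G=\pi^2$. For rates $\gamma_j=e^{u_j}$,
$$\beta_\gamma(e^u)^2=\exp\Big(-\sum_jG(u-u_j)\Big).$$

**Lower bound.** Let $J=[-(1+L)/a,(1+L)/b]$, so that $|J|=(1+L)/\nu\ge1$. Put $h(z)=\int_Je^{u/2}(e^u+z)^{-1}du$. Then $\|h\|_2^2\le\pi|J|$. The function $e^{u/2}h(e^u)=(k*1_J)(u)$ is positive everywhere and at least $c$ on $J$. The mean of $v$ over $J$ is $(1+L)/2$. Taking $F=\beta_\gamma h/\|h\|_2$ in (6) and applying Jensen's inequality gives
$$Q_{a,b}(\beta_\gamma)^{1/2}\ge\frac c{\sqrt{|J|}}\int_J\beta_\gamma(e^u)^2e^{-v(u)}du\ge c\sqrt{|J|}\,\exp\Big(-\frac{\pi^2K}{|J|}-\frac{1+L}2\Big).$$
Since $\pi^2K/|J|=L^2/(2+2L)\le L/2$, the lower bound follows.

**Upper bound.** For $K\le1$, use $Q_K\le\pi\int w^2\le\pi/(2\nu)$. Since $\Phi((K+1)\nu)\asymp\Phi(K\nu)$, it remains to show $Q_{K+1}\le C\nu^{-1}(1+L)e^{-2L}$ for $K\ge1$.

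*Step 1: tapered points.* The density $\rho=(L-v)_+/\pi^2$ is $1$-Lipschitz and has mass $K$. Divide its support into $K$ cells of mass one, with endpoints $u_0<\dots<u_K$.

The oscillation of $\rho$ on a cell $A$ is at most $\sqrt2$, because an oscillation $d$ forces mass at least $d^2/2$. Hence $1/|A|\ge\rho-\sqrt2$ on $A$.

Fix $u$ different from all $u_j$. If $u\notin A=[u_{j-1},u_j]$, convexity gives
$$\tfrac12\big(G(u-u_{j-1})+G(u-u_j)\big)\ge\frac1{|A|}\int_AG(u-s)\,ds.$$
If $u\in A$, the left side is at least $G(|A|/2)$. The right side is at most the mean of $G$ over $(0,|A|/2)$. That mean is at most $G(|A|/2)+2$, because $G(s)+2\log s$ is increasing. Summing over the cells and using $\int|s|G(s)\,ds<\infty$, we obtain
$$\sum_{j=0}^KG(u-u_j)\ge\int G(u-s)\big(\rho(s)-\sqrt2\big)ds-2\ge\pi^2\rho(u)-C\ge L-v(u)-C.$$
Let $\tilde\beta$ be the Blaschke product with zeros $e^{u_j}$, and put $\tilde w(u)=\tilde\beta(e^u)^2w(u)$. We have shown that $\tilde w\le\min\{Ce^{-L},e^{-v}\}$. Therefore
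$$\int\tilde w^2\le C\nu^{-1}(1+L)e^{-2L}.\tag{10}$$

*Step 2: Gaussian nodes.* Let $n=K+1$, and put
$$P(x)=\prod_j(x-e^{u_j}),\qquad\Omega(x)=\prod_j(x+e^{u_j})^2,\qquad d\tau=d\eta/\Omega.$$
The measure $\tau$ has finite moments up to order $2n-1$. Let $T$ be the monic polynomial of degree $n$ that is $\tau$-orthogonal to all lower degrees. Its zeros $\gamma_j$ are simple and positive, and they will be our rates. Define
$$E(z)=\Omega(-z)M(z),\qquad M(z)=\frac1{T(-z)}\int\frac{T(x)}{x+z}\,d\tau(x).$$
Since $x+z$ divides $\Omega(x)T(-z)-\Omega(-z)T(x)$, the function $f-E$ is a polynomial divided by $T(-z)$.

Fix $z=iy\ne0$, and put $\hat T=T/T(-z)$ and $\hat P=P/P(-z)$. Both $(\hat T-1)/(x+z)$ and $(\hat P-1)/(x+z)$ are polynomials in $x$ of degree less than $n$. Orthogonality gives
$$M(z)=\int\frac{\hat T^2}{x+z}\,d\tau=\int\frac{\hat T\hat P}{x+z}\,d\tau.$$
The values $1/(x+iy)$ lie in one quadrant, and $T^2\ge0$. So the first formula implies $\int|\hat T|^2|x+z|^{-1}d\tau\le\sqrt2\,|M(z)|$. Cauchy–Schwarz in the second formula then gives $|M(z)|\le\sqrt2\int|\hat P|^2|x+z|^{-1}d\tau$. As $|\Omega(-iy)|=|P(-iy)|^2$ and $P^2/\Omega=\tilde\beta^2$,
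$$|E(iy)|\le2\int\frac{\tilde\beta(x)^2\,d\eta(x)}{x+|y|}=2|y|^{-1/2}(k*\tilde w)(\log|y|).$$
By Young's inequality, $\|E\|_2^2\le4\pi\int\tilde w^2$. In particular, the rational function $f-E$ is square-integrable on $i\mathbb R$, so it is a combination of the $(z+\gamma_j)^{-1}$. Hence $Q_{K+1}\le\|E\|_2^2$, and (10) completes the proof. □

## C The scaling limit as $H\to1$

### C.1 Intermediate results

**Lemma 2 (Positive weights)** *The infimum $Q_K(a,b)$ equals $\|f-r\|_2^2$ for some $r=\sum_{j=1}^n\alpha_j/(z+\gamma_j)$ with $n\le K$ and all $\alpha_j,\gamma_j>0$.*

*Proof.* We minimize over the larger class of all rational functions in $\mathbb H$ of degree at most $K$. The real Blaschke products of degree at most $K$ form a compact set under locally uniform convergence, and (6) is continuous on it. So a minimizer $r$ exists. If $r=0$ there is nothing to prove.

Otherwise write $r=N/P$ in lowest terms, with $n=\deg P$. Varying $N$ and $P$ shows that $f-r$ is orthogonal to $(PN_1-NP_1)/P^2$ whenever $\deg N_1,\deg P_1<n$. By coprimality, these numerators are all polynomials of degree less than $2n$. Thus
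$$\int\frac A{P^2}\,d\eta_{a,b}=\Big\langle r,\frac A{P^2}\Big\rangle\qquad\text{whenever }\deg A<2n.$$
If $P(-x)$ divides $A$, then $A/P^2\in\beta\mathbb H$ for $\beta=P(-z)/P(z)$, and the right side vanishes. So $P(-x)$ is an orthogonal polynomial for $d\eta_{a,b}/P^2$ and has simple positive zeros $\gamma_j$. Hence $r=\sum\alpha_j/(z+\gamma_j)$. The choice $A=P(-x)^2/(x-\gamma_j)^2$ gives $\alpha_j>0$. □

Define
$$\vartheta(\rho)=\frac{\pi\rho}{\sum_{j\in\mathbb Z}k(j/\rho)}\quad(\rho>0),\qquad\vartheta(0)=0.$$
It will measure the fraction of variance captured by a geometric grid with $\rho$ rates per unit of $\log\gamma$.

**Lemma 3 (Optimal density of rates)** *The function $\vartheta$ is increasing, concave, $2\pi$-Lipschitz and at most $1$. Moreover,*
$$\sup\Big\{\int_0^\infty2e^{-2s}\vartheta(\rho(s))\,ds\ :\ \rho\ge0,\ \int_0^\infty\rho\le\lambda\Big\}=1-\Psi(\lambda).\tag{11}$$

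*Proof.* The Fourier transform of $k$ is $\pi\operatorname{sech}(\pi y)$. Poisson summation gives $1/\vartheta(\rho)=\sum_{j\in\mathbb Z}\operatorname{sech}(2\pi^2j\rho)\ge1$.

Write $\mathsf K'(x)=\mathsf K(1-x)$. We use the following classical identities, of which the first is Jacobi's and the last is Legendre's relation:
$$\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi j\mathsf K'}{\mathsf K}=\frac{2\mathsf K}\pi,\qquad\frac{d\mathsf K}{dx}=\frac D{2x(1-x)},\qquad\frac{dD}{dx}=\frac{\mathsf K}2,\qquad\mathsf K'D(x)+\mathsf KD(1-x)=\frac\pi2.$$
Parametrize $\rho=\mathsf K'(x)/(2\pi\mathsf K(x))$, which decreases from $\infty$ to $0$ on $(0,1)$. The identities give
$$\vartheta=\frac\pi{2\mathsf K},\qquad\frac{d\rho}{dx}=-\frac1{8x(1-x)\mathsf K^2},\qquad\frac{d\vartheta}{d\rho}=2\pi D(x).$$
This proves the first assertion.

Fix $m\in(0,1)$. Define $\rho(s)$ through $D(x)=D(m)e^{2s}$ while the right side is below $1$, and put $\rho(s)=0$ afterwards. By concavity this maximizes $2e^{-2s}\vartheta(\rho)-4\pi D(m)\rho$ for each $s$. It is therefore optimal in (11) for its own mass.

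Since $ds=\mathsf K\,dx/(4D)$, that mass is the number $\lambda$ in (2). It ranges over $(0,\infty)$ as $m$ varies. The value of the objective is
$$\frac{\pi D(m)}4\int_m^1\frac{dx}{D(x)^2}=D(1-m),$$
because $D(1-x)/D(x)$ has derivative $-\pi/(4D(x)^2)$. The case $\lambda=0$ is immediate. □

**Lemma 4 (Equal spacing is asymptotically optimal)** *For every $\delta\in(0,1)$ there is $\ell>0$ with the following property. For all $n\ge1$, all $u_1,\dots,u_n$ in an interval of length $\ell$, and all $c_1,\dots,c_n\ge0$,*
$$\sum_{j,l}c_jc_l\,k(u_j-u_l)\ge\frac{(1-\delta)\pi}{\ell\,\vartheta(n/\ell)}\Big(\sum_jc_j\Big)^2 .$$

*Proof.* Normalize $\sum c_j=1$. We first show that, for $\varphi(t)=(1+t)^d$ with $d\in\mathbb N_0$ and any angles $\theta_j$,
$$\sum_{j,l}c_jc_l\,\varphi(\cos(\theta_j-\theta_l))\ge\frac1n\sum_{j=0}^{n-1}\varphi\Big(\cos\frac{2\pi j}n\Big).\tag{12}$$
This is trivial for $n=1$, so let $n\ge2$. List the numbers $\cos(2\pi j/n)$, $1\le j<n$, as $t_1\le\dots\le t_{n-1}$. Each value other than $-1$ occurs twice. Put $\Pi_M(t)=\prod_{j\le M}(t-t_j)$, and let
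$$P=\sum_{M=0}^{n-2}\varphi[t_1,\dots,t_{M+1}]\,\Pi_M$$
be the Hermite interpolant of $\varphi$ at these points. All divided differences of $\varphi$ on $[-1,1]$ are nonnegative, and $\Pi_{n-1}\ge0$ there. The remainder formula gives $P\le\varphi$ on $[-1,1]$.

Next, each $\Pi_M(\cos\theta)$ has nonnegative Fourier coefficients. Indeed, for $0\le M<n$ the Gaussian binomial theorem gives
$$A_M(\zeta):=\prod_{j=1}^M\big(1+\zeta e^{\pi i(2j-M-1)/n}\big)=\sum_{r=0}^M\zeta^r\prod_{l=1}^r\frac{\sin(\pi(M-l+1)/n)}{\sin(\pi l/n)},$$
whose coefficients are nonnegative. If $M\equiv n-1\pmod2$, its zeros are the $M$ $n$-th roots of unity nearest to $-1$. For such $M$ and $\zeta=e^{i\theta}$,
$$2^M\Pi_M(\cos\theta)=|A_M(\zeta)|^2,\qquad2^{M+1}\Pi_{M+1}(\cos\theta)=\zeta^{-1}A_{M+2}(\zeta)\overline{A_M(\zeta)},$$
where the second identity requires $M\le n-3$. Together with $\Pi_0=1$, this covers all cases.

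Thus $P(\cos\theta)=\sum_{r=0}^{n-2}p_r\cos r\theta$ with $p_r\ge0$. The left side of (12) is at least
$$\sum_{j,l}c_jc_lP(\cos(\theta_j-\theta_l))+(\varphi(1)-P(1))\sum_jc_j^2\ge p_0+\frac{\varphi(1)-P(1)}n.$$
Since $p_0=\frac1n\sum_{j=0}^{n-1}P(\cos(2\pi j/n))$ and $P$ interpolates $\varphi$, this is the right side of (12).

We now pass to $k$. By Poisson summation and Jacobi's triple product, the periodization of $e^{-su^2}$ with period $p$ is a positive multiple of
$$\prod_{j\ge1}\Big((1-\tau^{2j-1})^2+2\tau^{2j-1}\big(1+\cos(2\pi u/p)\big)\Big),\qquad\tau=e^{-\pi^2/(sp^2)}.$$
This is a nonnegative combination of powers of $1+\cos(2\pi u/p)$. Moreover,
$$k(u)=\frac12\prod_{j\ge1}\Big(1+\frac{u^2}{(2j-1)^2\pi^2}\Big)^{-1}=\frac12\,\mathbb E\,e^{-Su^2},$$
where $S$ is a convergent sum of independent exponential variables. So (12) extends to $k_p(u)=\sum_{j\in\mathbb Z}k(u+jp)$ and gives
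$$\sum_{j,l}c_jc_l\,k_p(u_j-u_l)\ge\frac1n\sum_{j\in\mathbb Z}k(jp/n)=\frac\pi{p\,\vartheta(n/p)}.$$
Take $\ell\ge1$ and $p=\ell+\sqrt\ell$. Then $k_p-k\le Ce^{-\sqrt\ell/2}$ on $[-\ell,\ell]$, and $\vartheta(n/p)\le\vartheta(n/\ell)\le1$. The claim holds once $\ell/p-C\ell e^{-\sqrt\ell/2}\ge1-\delta$. □

### C.2 Proof of Theorem 2

Write $a=1-H$ and $b=H$.

**Step 1: the constant in (9).** For a weight $U$ let
$$\mathcal T(U)=\inf_{\hat B\in\mathcal M_K}\frac1{2\pi}\int\big|V_H^{-1/2}(iy)^{-H-1/2}-R(iy)\big|^2U(y)\,dy,$$
and put $U_\sigma(y)=y^2/(1+y^2/\sigma^2)$. Then $\mathcal T(W)=\mathcal E_K$ and $\mathcal T(U_1)=\kappa_H^2Q_K(a,b)$. The class of functions $R$ is invariant under dilations and scalar multiples, so $\mathcal T(U_\sigma)=\sigma^{2a}\mathcal T(U_1)$.

We have $3W(y)\sim y^2$ at zero and $W\le\min\{y^2/3,4\}$. Also, $W$ has a positive lower bound outside each neighborhood of zero. Hence, for each $\delta>0$, there are $\sigma_1,\sigma_2$ with $(1-\delta)U_{\sigma_1}\le3W\le(1+\delta)U_{\sigma_2}$. As $a\to0$ we have $\sigma_j^{2a}\to1$, $\|B_H\|^2\to\frac13$ and $\kappa_H^2\sim2a/\pi$. So, uniformly in $K$,
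$$\mathcal E_K/\|B_H\|^2=(1+o(1))\,\frac{2a}\pi\,Q_K(a,b).$$

By passing to subsequences, we may assume $Ka\to\lambda\in[0,\infty]$. If $\lambda=\infty$, both terms in the theorem tend to zero, by Theorem 1 and (2). Let $\lambda<\infty$. With $\gamma_j=e^{u_j}$,
$$\Big\|f-\sum_j\frac{c_j\sqrt{\gamma_j}}{z+\gamma_j}\Big\|_2^2=\|f\|_2^2-\mathcal G,\qquad\mathcal G:=2\sum_jc_j(k*w)(u_j)-\sum_{j,l}c_jc_l\,k(u_j-u_l).$$
Here $w(u)=e^{au}/(1+e^u)$. For small $a$ we have $w\le\min\{e^{au},e^{-u/4}\}$, so
$$(k*w)(u)\le\min\Big\{\frac{\pi e^{au}}{\cos\pi a},\ Ce^{-u/4}\Big\}.\tag{13}$$
By dominated convergence, $e^{-au}(k*w)(u)\to\pi$ as $a\to0$ and $u\to-\infty$ jointly. It follows that $\frac{2a}\pi\|f\|_2^2\to1$. It remains to prove that $\frac{2a}\pi\sup\mathcal G\to1-\Psi(\lambda)$.

**Step 2: construction.** Let $\rho$ take constant values $\rho_r>0$ on finitely many disjoint compact intervals $J_r\subset(0,\infty)$ and vanish elsewhere, with $\int\rho<\lambda$. Place nodes $u_j$ at the points of $\rho_r^{-1}\mathbb Z$ in $-J_r/a$, with weights $c_j=e^{au_j}\vartheta(\rho_r)/\rho_r$. For small $a$ this uses at most $K$ nodes.

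Since $k$ decays exponentially, the boundaries of the blocks and their interactions contribute $O(1)$ to the quadratic term. Riemann sums and the identity $\sum_jk(j/\rho_r)=\pi\rho_r/\vartheta(\rho_r)$ show that
$$a\sum_jc_j(k*w)(u_j)\qquad\text{and}\qquad a\sum_{j,l}c_jc_l\,k(u_j-u_l)$$
both tend to $\pi\int e^{-2s}\vartheta(\rho(s))\,ds$. Such step functions approach the supremum in (11), because $\vartheta$ is Lipschitz. Hence $\liminf\frac{2a}\pi\sup\mathcal G\ge1-\Psi(\lambda)$. For $\lambda=0$ this is trivial.

**Step 3: optimality.** By Lemma 2 we may assume $c_j\ge0$. Fix $\delta$, take $\ell$ from Lemma 4, and divide $\mathbb R$ into cells $[r\ell,(r+1)\ell)$. Let cell $r$ contain $n_r$ nodes of total weight $M_r$, and let $m_r$ be the supremum of $k*w$ on it.

Interactions between different cells are nonnegative, so we may drop them. Lemma 4 and maximization over $M_r$ give
$$\mathcal G\le\sum_{r:\,n_r>0}\Big(2M_rm_r-\frac{(1-\delta)\pi M_r^2}{\ell\,\vartheta(n_r/\ell)}\Big)\le\sum_r\frac{\ell\,\vartheta(n_r/\ell)\,m_r^2}{(1-\delta)\pi}.$$
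By (13), the contribution of the cells with $r\ge0$ stays bounded as $a\to0$. For $s>0$ put $\rho(s)=n_r/\ell$ when $-s/a$ lies in cell $r$. Then $\int\rho\le Ka$, and (13) and (11) give
$$\frac{2a}\pi\,\mathcal G\le\frac{e^{2a\ell}}{(1-\delta)\cos^2\pi a}\big(1-\Psi(Ka)\big)+O_\delta(a).$$
Let $a\to0$, using the continuity of $\Psi$, and then let $\delta\to0$. □

## D The terminal value

*Proof of Theorem 3.* The upper bound in (4) is immediate. For the lower bound, put
$$A(t)=B_H(t)-t\,\mathbb E[B_H(1)\mid\mathcal F_t],\qquad N(t)=t\big(B_H(1)-\mathbb E[B_H(1)\mid\mathcal F_t]\big).$$
Then $tB_H(1)=B_H-A+N$. The process $A$ is adapted, and $N$ is orthogonal to every adapted process. Hence $\|A\|^2+r_H=s_H$, and
$$e^2:=\|B_H-\hat B-\omega\,tB_H(1)\|^2=x^2+\omega^2r_H,\qquad x:=\|(1-\omega)B_H-\hat B+\omega A\|.$$
Let $d=\sqrt{\mathcal E_K}$. Since $\mathcal M_K$ is closed under scalar multiples, $\|(1-\omega)B_H-\hat B\|\ge|1-\omega|\,d$. The triangle and Cauchy–Schwarz inequalities give
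$$d\le x+|\omega|(d+\|A\|)\le e\,\Big(\frac{r_H+(d+\|A\|)^2}{r_H}\Big)^{1/2}\le e\,\frac{d+\sqrt{s_H}}{\sqrt{r_H}}.$$
This proves (4).

The error $\mathcal E_K$ is nonincreasing in $K$. Applying Theorem 1 at $\lfloor K_H\rfloor$ and at $\lceil(1+\delta)K_H\rceil$ gives, for $H$ near $1$,
$$\mathcal E_K\ge c\,(1-H)\log\tfrac1{1-H}\quad\text{in case (i)},\qquad\mathcal E_K\le C_\delta(1-H)^{\sqrt{H(1+\delta)}}\log\tfrac1{1-H}\quad\text{in case (ii)}.$$
So $\mathcal E_K/s_H$ tends to infinity in case (i) and to zero in case (ii). Both claims now follow from (4) and $r_H/s_H\to24/35$. □

## E The independent slope

*Proof of Theorem 4.*

**Independence.** System (5) says that $\Delta$ in (8) vanishes at $1,\gamma_1,\dots,\gamma_K$, that is, $\Delta\in\Theta_1\mathbb H$. By Lemma 1, $\Delta=\kappa_H\Theta_1S_1$. Since $-\int_{-\infty}^0e^s(e^{zs}-1)\,ds=z/(1+z)$, formula (8) gives $\xi=I(\Delta)$.

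Thus $\xi$ is centered Gaussian and $\mathcal F_0$-measurable, with variance $\kappa_H^2Q_{1-H,H}(\beta_\gamma)$. Moreover, $\mathbb E[\xi\,Y_{\gamma_j}(0)]=\Delta(\gamma_j)=0$. By joint Gaussianity, $\xi$ is independent of the $Y_{\gamma_j}(0)$ together with $(B(t))_{t\ge0}$. These determine the OU processes for $t\ge0$.

**Upper bound.** For $z\in i\mathbb R$ and $t\in[0,1]$,
$$\Big|(e^{zt}-1)\frac{1+z}z-t\Big|\le C\Big|\frac z{1+z}\Big|.$$
By (8), $\|B_H-\hat B-t\xi\|^2\le C\kappa_H^2\,\|\frac z{1+z}S_1\|_2^2$. The identity
$$\frac z{(1+z)(x+z)}=\frac1{1+x}\Big(\frac1{1+z}+\frac{z-1}{z+1}\cdot\frac x{x+z}\Big)$$
gives
$$\frac z{1+z}S_1=\frac{\Lambda(\gamma)}{1+z}+\frac{z-1}{z+1}S_2,\qquad\Lambda(\gamma):=\int\frac{\beta_\gamma(x)}{1+x}\,d\eta_{1-H,H}(x).$$
The two terms are orthogonal, so
$$\|B_H-\hat B-t\xi\|^2\le C\kappa_H^2\Big(\tfrac12\Lambda(\gamma)^2+Q_{2-H,H}(\beta_\gamma)\Big).\tag{14}$$

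Start from any set $\gamma$ of at most $K-1$ rates, for instance those constructed in Appendix B. If $\Lambda(\gamma)\ne0$, add one more rate. As that rate moves from $0$ to $\infty$, the value of $\Lambda$ moves continuously from $\Lambda(\gamma)$ to $-\Lambda(\gamma)$, so it vanishes somewhere. The second term in (14) does not increase.

The right side of (14) is continuous in the rates, so we may perturb them to be distinct and different from $1$. Hence $\mathcal E^\xi_K\le C\kappa_H^2Q_{K-1}(2-H,H)$.

**Lower bound.** Let $\hat B\in\mathcal M_K$ be arbitrary. For each sample path, the best slope is obtained by orthogonal projection onto the function $t$. Applying this projection in (8) shows that every slope $\zeta$ satisfies
$$\|B_H-\hat B-t\zeta\|^2\ge\frac1{2\pi}\int|\Delta(iy)|^2\,\frac{1+y^2}{y^2}\,W_1(y)\,dy,\qquad W_1(y):=\min_{\alpha\in\mathbb C}\int_0^1|e^{iyt}-1-\alpha t|^2dt.$$
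The function $W_1$ is continuous and positive for $y\ne0$. It is asymptotic to a positive multiple of $y^4$ at zero and tends to $5/4$ at infinity. So $W_1\asymp y^4/(1+y^2)^2$, and the error is at least $c\,\|\frac z{1+z}\Delta\|_2^2$.

The function $\frac z{1+z}\Delta$ differs from $F_2$ by an element of $(\Theta_2\mathbb H)^\perp$. Lemma 1 therefore gives $\mathcal E^{\rm any}_K\ge c\kappa_H^2Q_K(2-H,H)$. Since $\mathcal E^{\rm any}_K\le\mathcal E^\xi_K$, the theorem follows from (7) and Proposition 1 with $\nu=H(2-H)/2$. □

*Proof of Corollary 1.* Fix a ξ-MA-fBM $\hat B+t\xi$, and let $\sigma^2=\mathbb E\xi^2$. For $\gamma_0>0$, the process
$$\hat B(t)+\sigma\sqrt{2/\gamma_0}\,\big(B(t)-Y_{\gamma_0}(t)+Y_{\gamma_0}(0)\big)=\hat B(t)+\sigma\sqrt{2\gamma_0}\int_0^tY_{\gamma_0}(s)\,ds$$
belongs to $\mathcal M_{K+1}$. As $\gamma_0\to0$, its distance from $\hat B+\sigma t\zeta$ tends to zero, where $\zeta=\sqrt{2\gamma_0}\,Y_{\gamma_0}(0)$ is standard normal.

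The covariances $\mathbb E[\zeta\,Y_{\gamma_j}(0)]=\sqrt{2\gamma_0}/(\gamma_0+\gamma_j)$ tend to zero. Subtracting from $\zeta$ its projection on the $Y_{\gamma_j}(0)$ and normalizing therefore changes it by $o(1)$ in $L^2$. The result is independent of $(\hat B(t))_{t\ge0}$. So the laws converge in $\mathbb W_2$ to the law of $\hat B+t\xi$. □

## F A lower bound for arbitrary couplings

We use the classical fact that a Markov state bounds the rank of the covariance between past and future, as does Song (2026). To obtain the correct factor $1-H$, we choose test functions that annihilate straight lines.

*Proof of Theorem 5.* Assume $e:=\|B_H-\tilde B\|<\infty$. Fix a nonzero $\psi_0\in C_c^\infty(0,1)$, and let $\mathcal V$ be spanned by the $n+1$ functions $\psi_0(\sqrt n(u+1)+j)$, $1\le j\le n+1$. Their supports are disjoint and lie in $(-3\sqrt n,-1)$. For $\psi\in\mathcal V$ put $\chi(x)=x^{1-H}\psi(\log x)$, which is supported in $(0,\frac12)$. Then
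$$\|\psi'\|_{L^2}\le C\sqrt n\,\|\psi\|_{L^2},\qquad\|\psi''\|_{L^2}\le Cn\,\|\psi\|_{L^2},\qquad\|\chi''\|_{L^2}\le e^{C\sqrt n}\|\psi\|_{L^2}.\tag{15}$$

For a process $X$ write $X^\pm=\int\chi''(x)X(\frac12\pm x)\,dx$. Since $\dim\mathcal V>n$, we can choose $\psi$ with $\|\chi''\|_{L^2}=1$ such that $\tilde B^+$ is uncorrelated with $Z(\frac12)$. As $Z$ is Gaussian and Markov, $\mathbb E[\tilde B^+\mid Z(t),\,t\le\frac12]=0$. Hence $\mathbb E[\tilde B^+\tilde B^-]=0$.

The function $\chi''$ annihilates affine functions, so $\mathbb E[(B_H^\pm)^2]\le s_H$. Also $\mathbb E[(B_H^\pm-\tilde B^\pm)^2]\le e^2$. It follows that
$$|\mathbb E[B_H^+B_H^-]|\le2\sqrt{s_H}\,e+e^2.\tag{16}$$

On the other hand, $\mathbb E[B_H^+B_H^-]=-\frac12\iint(x+x')^{2H}\chi''(x)\chi''(x')\,dx\,dx'$. Integrating by parts twice in each variable and passing to logarithmic coordinates gives
$$|\mathbb E[B_H^+B_H^-]|=2H(2H-1)(1-H)(3-2H)\iint k(u-u')^{4-2H}\psi(u)\psi(u')\,du\,du'.$$
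By the beta integral, the Fourier transform of $k^{4-2H}$ is $|\Gamma(2-H+iy)|^2/\Gamma(4-2H)$. By Stirling's formula this is at least $c\exp(-\pi|y|)$, uniformly in $H$. Plancherel's theorem and Jensen's inequality bound the double integral below by
$$c\,\|\psi\|_{L^2}^2\exp\big(-\pi\|\psi'\|_{L^2}/\|\psi\|_{L^2}\big),$$
which is at least $\exp(-C\sqrt n)$ by (15). Combining this with (16) shows that either $e^2\ge s_H$ or
$$3\sqrt{s_H}\,e\ge(2H-1)(1-H)\exp(-C\sqrt n).$$
Since $s_H\asymp1-H$, both cases give the claim. □
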